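# On De-anonymizing Sparse Correlated Random Graphs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network released without its node identities can still be re-identified by an attacker who holds a correlated, labeled network. Pedarsani and Grossglauser studied this threat in the $G(n,p;s)$ model, where two graphs are obtained from one $G(n,p)$ random graph by keeping each edge with probability $s$. Their main theorem gives conditions under which the true correspondence between nodes minimizes the number of edge mismatches.

We give a short, self-contained proof of that theorem. It uses one binomial tail estimate, a greedy selection and a union bound. The same argument reaches the known sharp constant: if $p\to0$ and $nps^2\ge(1+\varepsilon)\log n$ for a fixed $\varepsilon>0$, then the true correspondence is the unique minimizer with probability tending to one.

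**Categories and Subject Descriptors:** G.3 [Mathematics of Computing]: Probability and Statistics; G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Theory

**Keywords:** de-anonymization, graph matching, random graphs, minimum degree, first moment method

## 1. INTRODUCTION

Removing the names from a social network leaves its links intact, and links can identify people. Narayanan and Shmatikov [9] demonstrated this by aligning one online network with another. Pedarsani and Grossglauser [10] asked when such an attack is possible in principle. They proved that in their $G(n,p;s)$ model, with $p\to0$ and $s$ fixed, a mean degree of order $\log n$ is enough for every node to be identified.

The difficulty in proving such a result is dependence. The score of a wrong permutation is a sum of dependent terms, and it must be compared with the score of the true permutation, which is built from the same edges. The standard treatment splits the node pairs into the cycles of the permutation and bounds a generating function on each cycle [2, 3, 13].

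**Contribution.** We prove the main theorem of [10] without this analysis. If every node has many edges common to both graphs, then a wrong permutation can tie or beat the true one only by mapping many edges onto *different* edges. A greedy selection keeps a third of these coincidences, with no node pair used twice. The selected coincidences are exactly independent, and when $p\to0$ they are too unlikely to occur for any permutation.

The argument needs only $p\to0$ and $nps^2\ge(1+\varepsilon)\log n$, which is weaker than the hypothesis in [10]. This stronger statement is already known [13]; our contribution is the proof. As in [10], we do not address the cost of finding the minimizer.

Section 2 reviews earlier proofs and credits the ideas we borrow. Section 3 defines the model, and Section 4 contains the complete proof. Section 5 extends it to non-uniform sampling, and Section 6 concludes.

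## 2. RELATED WORK

The relevant work falls into two groups: 1) analyses of the permutation that minimizes the mismatch count, and 2) analyses of estimators based on the density of the common subgraph.

In the first group, the original argument [10] compares two mismatch counts with binomial variables.¹ Cullina and Kiyavash [2] compute the generating function of each cycle through two combinatorial identities, and compare long cycles with cycles of length two. For $p\to0$ they obtain the sufficient condition $nps^2\ge(2+\varepsilon)\log n$. Theirs is the simplest complete proof of the theorem of [10] that we know of. They later reached $nps^2\ge\log n+\omega(1)$ for $p=O(\log^{-3}n)$ [3]. Wu, Xu and Yu [13] determined the sharp threshold in general, again through generating functions on cycles, with separate arguments for permutations close to and far from the truth. Arguments based on McDiarmid's inequality, as in [8], avoid cycles but do not reach logarithmic degrees.

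The second group is closest to our method. Cullina, Kiyavash, Mittal and Poor [4] introduced the $k$-core estimator, which seeks an alignment whose common subgraph has large minimum degree. It was developed further by Gaudio, Rácz and Sridhar [6], Rácz and Sridhar [11], and Yang and Chung [14]. These works concern a different estimator, and they control the edges at wrongly matched nodes by generating functions or Chernoff bounds. Vassaux [12] treats partial and almost exact recovery by comparing the local density of the common subgraph with the overlap that a graph can have with a relabeling of itself.

We borrow the use of minimum degree from the $k$-core literature, and the grouping of permutations by the number of moved nodes from [10]. Breaking dependence by passing to independent subfamilies is also an established device in graph matching [6, 7, 11]. Bounding an upper tail by counting disjoint occurrences is classical; see Erdős and Tetali [5]. What we add is the deterministic Lemma 4.1, which applies these ideas directly to the mismatch count and leaves only a counting step.

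¹ The stochastic domination in inequality (7) of [10] does not hold in general. For $s=1$, $0<p<1$, $n\ge3$ and a transposition, its left side is distributed as $2\,\mathsf{Bi}(n-2,2p(1-p))$. This is more likely to vanish than the proposed lower bound $\mathsf{Bi}(2n-4,2p(1-p))$. The theorem itself is correct, as [2] already shows.

## 3. PROBLEM DEFINITION AND MODEL

Let $V$ be a set of $n$ nodes. A *pair* is a two-element subset of $V$. In the $G(n,p;s)$ model [10], each pair is an edge of a hidden graph $G$ with probability $p$. Each edge of $G$ is placed in $G_1=(V,E_1)$ with probability $s$, and in $G_2=(V,E_2)$ with probability $s$. All these choices are independent, and $p$ and $s$ may depend on $n$.

Thus distinct pairs behave independently. A pair lies in a given $E_i$ with probability $ps$. It is an edge of the *intersection graph* $H=(V,E_1\cap E_2)$ with probability $ps^2$.

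A permutation $\pi$ of $V$ acts on pairs by $\pi(\{u,v\})=\{\pi(u),\pi(v)\}$. A node or pair is *moved* if it differs from its image. The matching error of $\pi$ is

$$\Delta_\pi=\sum_{e\in E_1}\mathbf 1_{\{\pi(e)\notin E_2\}}+\sum_{e\in E_2}\mathbf 1_{\{\pi^{-1}(e)\notin E_1\}}=|E_1|+|E_2|-2|M_\pi|, \tag{1}$$

where

$$M_\pi=\{e\in E_1:\ \pi(e)\in E_2\}.$$

The true correspondence is the identity $\pi_0$. We write $\Delta_0$ for its error and $M_0=E_1\cap E_2$ for its set of matched edges. Logarithms are natural, and a.a.s. means with probability tending to one as $n\to\infty$.

## 4. CONDITIONS FOR PERFECT MATCHING

**THEOREM 4.1.** *Fix $\varepsilon>0$. In the $G(n,p;s)$ model, suppose that $p\to0$ and, for all large $n$,*

$$nps^2\ge(1+\varepsilon)\log n. \tag{2}$$

*Then a.a.s. $\Delta_\pi>\Delta_0$ for every $\pi\ne\pi_0$. In particular, this holds under the hypotheses of [10, Theorem 4.1], namely $s=\omega(1/n)$, $p\to0$ and*

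$$ps\,\frac{s^2}{2-s}=8\,\frac{\log n}{n}+\omega(n^{-1}). \tag{3}$$

PROOF. Since $s/(2-s)\le1$, condition (3) implies (2) with $\varepsilon=7$, so we assume (2). Fix $\lambda\in(0,1)$ so small that $c=1-\lambda-6\lambda\log(1/\lambda)$ satisfies $c(1+\varepsilon)>1$. Put

$$d=nps^2,\qquad \ell=\lceil\lambda d\rceil .$$

*Step 1: all degrees in $H$ are large.* The degree $Z$ of a node in $H$ is $\mathsf{Bi}(n-1,ps^2)$, so

$$\mathsf E[\lambda^Z]=\big(1-(1-\lambda)ps^2\big)^{n-1}\le\exp\big(-(1-\lambda)(d-1)\big).$$

By Markov's inequality and $\ell\le\lambda d+1$,

$$\mathsf P\{Z\le6\ell\}\le\lambda^{-6\ell}\,\mathsf E[\lambda^Z]=O\big(\exp(-cd)\big)=o(1/n). \tag{4}$$

Hence a.a.s. every degree in $H$ exceeds $6\ell$.

*Step 2: a competing permutation produces many disjoint coincidences.* This step is deterministic.

**LEMMA 4.1.** *Suppose that every degree in $H$ exceeds $6\ell$, that $\pi$ moves exactly $k\ge2$ nodes, and that $\Delta_\pi\le\Delta_0$. Then there is a set $F$ of $k\ell$ moved pairs such that*

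$$F\cap\pi(F)=\emptyset,\qquad F\subseteq E_1,\qquad \pi(F)\subseteq E_2 .$$

PROOF OF LEMMA. The only unmoved pair that can contain a moved node $v$ is $\{v,\pi(v)\}$. So each of the $k$ moved nodes lies in at least $6\ell$ moved edges of $H$. An edge has two ends, so $M_0$ contains at least $3k\ell$ moved pairs.

The sets $M_\pi$ and $M_0$ contain the same unmoved pairs, and $|M_\pi|\ge|M_0|$ by (1). Therefore $M_\pi$ also contains at least $3k\ell$ moved pairs.

Choose one of them, $e$, put it in $F$, and remove $e$, $\pi(e)$ and $\pi^{-1}(e)$ from further consideration. This can be done $k\ell$ times. The resulting set satisfies $F\subseteq M_\pi$ and $F\cap\pi(F)=\emptyset$. □

*Step 3: a.a.s. there are no such $\pi$ and $F$.* At most $\binom nk k!\le n^k$ permutations move exactly $k$ nodes. Each of them moves at most $kn$ pairs, which leaves at most $\binom{kn}{k\ell}\le(3n/\ell)^{k\ell}$ choices for $F$.

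Fix $\pi$ and $F$ with $F\cap\pi(F)=\emptyset$. The conditions $F\subseteq E_1$ and $\pi(F)\subseteq E_2$ concern $2k\ell$ distinct pairs, so they hold with probability exactly $(ps)^{2k\ell}$. The probability that they hold for some choice of $k$, $\pi$ and $F$ is therefore at most

$$\sum_{k\ge2}x^k,\qquad\text{where}\quad x=n\left(\frac{3np^2s^2}{\ell}\right)^{\ell}\le n\left(\frac{3p}{\lambda}\right)^{\ell}. \tag{5}$$

Since $p\to0$, eventually $3p/\lambda\le\exp(-2/\lambda)$. Then $x\le n\exp(-2d)\le1/n$, and the sum tends to zero. By Step 1 and Lemma 4.1, a.a.s. no $\pi\ne\pi_0$ has $\Delta_\pi\le\Delta_0$. □

The two hypotheses have separate roles. The constant in (2) matters only in Step 1, where it is needed to keep all degrees of $H$ large. The assumption $p\to0$ is used only in Step 3. There it absorbs the factor 2 lost by double counting and the factor 3 lost by the greedy selection, which is why these crude steps do not affect the threshold.

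The constant 1 in (2) cannot be lowered, as observed in [2]. If $nps^2\le(1-\varepsilon)\log n$, then $H$, being a $G(n,ps^2)$ random graph, a.a.s. has at least two isolated nodes [1]. The transposition $\pi$ of two such nodes fixes every edge of $H$. Hence $M_0\subseteq M_\pi$ and $\Delta_\pi\le\Delta_0$.

## 5. NON-UNIFORM SAMPLING

Pedarsani and Grossglauser [10, Section 5] argue informally that the error function should tolerate sampling rates that vary from edge to edge. Lemma 4.1 holds for arbitrary graphs, so our proof gives a precise statement of this kind.

**PROPOSITION 5.1.** *Let $G_1,G_2$ be random graphs on $V$ such that the vectors $(\mathbf 1_{\{e\in E_1\}},\mathbf 1_{\{e\in E_2\}})$ are independent over all pairs $e$. Let $d$ be the smallest expected degree in $H$, and let $q=\max_{e,i}\mathsf P\{e\in E_i\}$. If $d\ge(1+\varepsilon)\log n$ for a fixed $\varepsilon>0$, and $nq^2=o(d)$, then a.a.s. $\pi_0$ is the unique minimizer of (1).*

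PROOF. Define $\lambda$ and $\ell$ as before, using this $d$. The degree $Z$ of a node $v$ in $H$ satisfies

$$\mathsf E[\lambda^Z]=\prod_{e\ni v}\big(1-(1-\lambda)\mathsf P\{e\in E_1\cap E_2\}\big)\le\exp\big(-(1-\lambda)d\big),$$

so (4) holds. Step 2 is unchanged. In Step 3, each choice of $\pi$ and $F$ has probability at most $q^{2k\ell}$, so we may take $x=n(3nq^2/\ell)^\ell$. Since $3nq^2/\ell\le3nq^2/(\lambda d)\to0$, again $x\le1/n$ for large $n$. □

Rácz and Sridhar [11, Theorem III.5] prove exact recovery by the $k$-core estimator under the same degree condition, when the edge probabilities of the hidden graph are at most $n^{-\alpha+o(1)}$ with $\alpha>1/2$. In that range $nq^2\to0$, so Proposition 5.1 shows that minimizing (1) succeeds there as well.

## 6. DISCUSSION AND CONCLUSION

We proved the theorem of [10] at full strength, including uniqueness of the minimizer, from Markov's inequality and elementary counting. Compared with [2, 3, 13], the proof needs no cycle decomposition, no generating function attached to a permutation, and no case distinction by the number of moved nodes. It also shows where the threshold comes from: when $p\to0$, perfect matching succeeds once every node keeps a small constant fraction of its expected number of common edges.

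The argument does not recover every known refinement. It does not give the additive window $\log n+\omega(1)$ that [3] obtains for smaller $p$. Nor does it give the threshold $nps^2(1-\sqrt p)^2\sim\log n$ that [13] establishes for constant $p<1$. Whether these results have equally short proofs is a natural next question.
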